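\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\arabic*)},parsep=0pt}
\def\bR{\mathbb{R}}\def\bZ{\mathbb{Z}}\def\bE{\mathbb{E}}
\def\cB{\mathcal{B}}\def\cF{\mathcal{F}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}\def\cT{\mathcal{T}}\def\cW{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Pdim}{Pdim}

\begin{document}
\title{On the optimal approximation of Sobolev and Besov functions\\ by ReLU networks whose weights can be averaged}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately ReLU networks of width $W$ and depth $L$ can approximate the unit ball of $\cW^{s,q}([0,1]^d)$ or $\cB^s_{q,r}([0,1]^d)$ in $L^p$ if the approximants must survive weight averaging. That is, averaging the weights chosen for any number of targets must give a network that approximates the average target. We answer this question under the embedding condition $1/q-1/p<s/d$. If $1/q-1/p<1/2$, the optimal error has the exact order $(W^2L)^{-s/d}$. Otherwise it is $(W^2L)^{-s/d+1/q-1/p-1/2}$ up to logarithmic factors. The lower bounds hold for every model with the same number of parameters. For $s/d>1-1/p$ we also find the rate for weights that are affine functions of the target. The main tool is a linear sketch of vectors that a network can decode one coordinate at a time, although it may have far fewer neurons than the sketch has entries.
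\end{abstract}

\section{Introduction}

The approximation power of deep ReLU networks on smoothness classes is now well understood. Rates were obtained for H\"older functions in \cite{Yar17,YZ,SYZ,LSYZ} and for Besov functions in \cite{Suz,Sie}. Yang \cite{Yang} proved that networks of width $W$ and depth $L$ approximate the unit ball $\cF$ of $\cW^{s,q}([0,1]^d)$ or $\cB^s_{q,r}([0,1]^d)$ with $L^p$ error $O((WL)^{-2s/d})$ whenever $1/q-1/p<s/d$, which is optimal up to logarithms. For H\"older balls, Nagler \cite{Nag} has since obtained $(W^2L^2\log W)^{-s/d}$ with bounded weights.

These theorems treat each target separately. In practice, networks are often combined by averaging their weights, as in federated learning \cite{McM} and model merging \cite{Wor}. Can good approximants be chosen so that this operation works? Let $g_\theta$ be the network with parameter vector $\theta$. We study
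\begin{equation}\label{def}
E^{\rm av}(W,L):=\inf_{\vartheta}\ \sup\Big\|\sum_j\alpha_jf_j-g_{\sum_j\alpha_j\vartheta(f_j)}\Big\|_{L^p([0,1]^d)},
\end{equation}
where $\vartheta$ is an arbitrary map from $\cF$ to parameter vectors and the supremum runs over all finite convex combinations of functions $f_j\in\cF$. We are not aware of earlier work on this quantity. We show that, for all sufficiently large $W$ and $L$,
\[
E^{\rm av}(W,L)\asymp (W^2L)^{-\frac sd+\left(\frac1q-\frac1p-\frac12\right)_+},
\]
up to constants if $1/q-1/p<1/2$ and up to logarithms otherwise. In the first range, averaging costs only the factor $L^{s/d}$ compared with Yang's bound. This range includes $L^2$ approximation for every $q>1$.

For $p\le q$ it suffices to store the coefficients of a linear approximation. The difficulty lies in the nonlinear regime $p>q$. There, \cite{Sie,Yang} select a sparse vector of coefficients and encode the positions and values of its entries. An average of such codes has no meaning, and an average of many sparse vectors is not sparse. Compressed sensing suggests storing linear measurements instead. But the network has about $W^2L$ weights and only $WL$ neurons, and we will see that it cannot run a decoder that is exact at the required sparsity. We construct an approximate decoder that reads only polylogarithmically many linear forms of the weights for each coordinate. The result is Theorem \ref{vec}, which takes the place of the sparse encoding in \cite[Theorem 4.6]{Yang}.

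Section \ref{main} states the results and relates them to widths. Section \ref{appl} gives consequences for learning. Section \ref{constr} contains the construction, and the appendix proves the auxiliary lemmas and the lower bounds. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $s,p,q,r,d$ and on parameters declared to be fixed.

\section{Main approximation results}\label{main}

Let $\Omega=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. A network of width $W$ and depth $L$ is a map
\[
g_\theta=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where the $A_l$ are affine and each of the $L$ hidden layers has $W$ neurons. The vector $\theta\in\bR^D$ lists all weights and biases. We write $P=W^2L$, so that $D\lesssim P$.

We define $\cW^{s,q}(\Omega)$ and $\cB^s_{q,r}(\Omega)$ as in \cite[Section 2]{Yang}, for $0<s<\infty$ and $1\le q,r\le\infty$. In particular, the Besov seminorm is the $L^r(dt/t)$ norm of $t^{-s}\omega_k(f,t)_q$, where $\omega_k$ is the modulus of smoothness of any order $k>s$. We only use the standard fact that either space $X$ satisfies
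\begin{equation}\label{emb}
\cB^s_{q,1}(\Omega)\hookrightarrow X\hookrightarrow\cB^s_{q,\infty}(\Omega).
\end{equation}
Throughout, $\cF$ is the unit ball of $X$, $1\le p\le\infty$, and $\beta:=1/q-1/p$.

\begin{theorem}\label{av}
Suppose that $\beta<s/d$. There are $W_0,L_0$ such that the following holds for all $W\ge W_0$ and $L\ge L_0$.
\begin{enumerate}
\item If $\beta<1/2$, then $E^{\rm av}(W,L)\asymp P^{-s/d}$.
\item If $\beta\ge1/2$, then $P^{-s/d+\beta-1/2}\lesssim E^{\rm av}(W,L)\lesssim P^{-s/d+\beta-1/2}(\log P)^C$.
\end{enumerate}
\end{theorem}

The simplest maps that respect averages are affine. Let $E^{\rm aff}(W,L)$ be the infimum of $\sup_{f\in\cF}\|f-g_{\vartheta(f)}\|_{L^p(\Omega)}$ over all affine maps $\vartheta:X\to\bR^D$. Then $E^{\rm aff}\ge E^{\rm av}$.

\begin{theorem}\label{aff}
Suppose that $s/d>1-1/p$, and let $\gamma=s/d-(\min\{1/q,1/2\}-1/p)_+$. For all sufficiently large $W$ and $L$,
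\[
P^{-\gamma}\lesssim E^{\rm aff}(W,L)\lesssim P^{-\gamma}(\log P)^C.
\]
The logarithm can be omitted unless $q<2\le p$.
\end{theorem}

Thus for $q<p<2$ the rate $P^{-s/d}$ of adaptive approximation is attained by weights that involve no adaptive choice. Weights that are linear in the target already appear in \cite{Yar17} for $p=q=\infty$, but for $p>q$ storing the coefficients on a fixed uniform grid gives only $P^{-s/d+\beta}$. Our requirement also differs from that of Zhang \cite{Zha}, where the weights are affine in a latent vector.

Both theorems are related to widths. The exponent $\gamma$ is that of the Gelfand widths of $\cF$, whose orders rest on the work of Kashin and Gluskin \cite{Kas,Glu}; see \cite{Vyb}, and \cite{Don} for the link with compressed sensing. If $\theta\mapsto g_\theta$ is replaced in (\ref{def}) by an arbitrary decoder, one obtains a variant of the absolute widths, or symmetrized approximation numbers \cite{Ism,Pie,Oik}. Our lower bounds use classical volume and trace arguments and hold for every such decoder, and we claim no novelty for the exponents as statements about widths. What is new is that a fully connected network of any sufficiently large width and depth attains them, with the decoder included in its $O(P)$ parameters.

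Averaging is strictly less restrictive than linearity of either the encoder or the decoder. For example, let $q=3/2$, $p=3$ and $s>d$. The Gelfand and Kolmogorov widths both have order $P^{-s/d+1/6}$ \cite{Vyb}, while $E^{\rm av}\asymp P^{-s/d}$.

We do not know whether the remaining logarithms are necessary. As in \cite{Sie,Yang}, the size of the weights is not restricted.

\section{Applications to machine learning}\label{appl}

Consider regression with i.i.d.\ samples $(X_i,Y_i)_{i=1}^n$, $n\ge2$. We assume that the law $\mu$ of $X_1$ has a density on $\Omega$ bounded by a fixed constant. Let $f$ be the regression function and let $\cR(\theta)=\|g_\theta-f\|_{L^2(\mu)}$ be the square root of the excess risk. We write $\cT_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$ for truncation at level $\tau$.

For a model that is linear in its $D$ parameters, $\cR$ is convex. If $q<2$, however, the worst-case $L^2(\Omega)$ error of such a model on $\cF$ is at least of order $D^{-s/d+1/q-1/2}$ \cite{Vyb}. The next theorem shows that this loss disappears when convexity is required only up to the approximation error.

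\begin{theorem}\label{convex}
Let $q>1$ and $1/q-1/2<s/d$, let $W,L$ be sufficiently large, and put $\varepsilon=CP^{-s/d}$. There is a convex set $\Theta\subset\bR^D$, independent of the distribution of the data, with the following properties.
\begin{enumerate}
\item Every convex combination of $\theta_j\in\Theta$ satisfies $\|g_{\sum\alpha_j\theta_j}-\sum\alpha_jg_{\theta_j}\|_{L^2(\mu)}\le2\varepsilon$.
\item For every $f\in L^2(\mu)$, the function $\cR$ differs on $\Theta$ from a convex function by at most $\varepsilon$. If $f\in\cF$, then $\inf_\Theta\cR\le\varepsilon$.
\item Fix $L$ and $c_1,c_2,c_3>0$, and let $W^2\asymp n^{d/(d+2s)}$. Suppose that $f\in\cF$, $\|f\|_\infty\le c_3$ and $\bE\exp(c_1Y_1^2)\le c_3$. Then any least squares estimator $\widehat\theta$ over $\Theta$ satisfies
\[
\bE\|\cT_{c_2\log n}\,g_{\widehat\theta}-f\|_{L^2(\mu)}^2\lesssim n^{-\frac{2s}{d+2s}}(\log n)^4.
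\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\vartheta$ from Theorem \ref{av} with $p=2$. Let $\cK=\conv\{(h,\vartheta(h)):h\in\cF\}$ and let $\Theta$ be its projection to $\bR^D$. Then $\|h-g_\theta\|_{L^2(\mu)}\le\varepsilon$ for all $(h,\theta)\in\cK$. Part (1) follows from the convexity of $\cK$. Part (2) holds with the convex function $\theta\mapsto\inf\{\|h-f\|_{L^2(\mu)}:(h,\theta)\in\cK\}$.

For (3) we use the oracle inequality of \cite[Supplement B, Lemma 18]{KL}, in the form derived in the proof of \cite[Theorem 3.1]{Yang}. It bounds the expected error of truncated least squares over a class $\cH$ by
\[
C(\log n)^3(1+\Pdim(\cH))/n+2\inf_{h\in\cH}\|h-f\|_{L^2(\mu)}^2 .
\]
The class $\cH=\{g_\theta:\theta\in\Theta\}$ has pseudo-dimension at most $CW^2L^2\log(WL)$ by \cite{BHLM}, and the infimum is at most $\varepsilon^2$.
\end{proof}

On $\Theta$, then, a weight average acts like the corresponding ensemble, and no segment crosses a barrier of $\cR$ higher than $2\varepsilon$. Least squares over $\Theta$ still attains the minimax rate up to logarithms, which linear estimators fail to do for $q<2$ \cite{DJ}. This is an existence statement, and we give no algorithm for optimizing over $\Theta$.

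\section{Constructive proof of the upper bounds}\label{constr}

We expand the target in B-splines, store the coarse levels exactly, and compress the fine levels. In this section $W,L\ge2$ are powers of two, and we build networks of width $CW$ and depth $CL$. The theorems follow on replacing $W,L$ by powers of two comparable to $W/C,L/C$ and padding with idle neurons and identity layers. We write $[n]=\{0,\dots,n-1\}$, identify functions on $[N]$ with vectors in $\bR^N$, and denote the unit ball of $\ell^q$ in $\bR^N$ by $U_q^N$.

\subsection{Basic constructions of networks with memory}

A \emph{network with memory $y$} is a network whose parameters are affine functions of a vector $y$ and whose first and last affine maps do not depend on $y$. Averaging the parameters of such networks amounts to averaging their memories. The usual constructions for composition, concatenation and summation \cite[Proposition 4.1]{Yang} multiply only first and last affine maps, so they preserve this property. Several subnetworks may share one memory.

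Put $Z=\max\{W,L\}\ge P^{1/3}$. We say that a network has \emph{cost} $T$ if
\begin{itemize}[parsep=0pt]
\item its width is at most $CT$ and its depth at most $CL$, in the \emph{wide case} $W\ge L$;
\item its width is at most $CW$ and its depth at most $CT$, in the \emph{deep case} $W<L$.
\end{itemize}
Our aim is a network of cost $Z$. For networks with boundedly many inputs and outputs, costs add under composition and concatenation of a bounded number of networks. They also add under summation of any number of networks, which is done in parallel in the wide case and sequentially in the deep case. Each operation may enlarge $C$, but the operations will be nested only a bounded number of times. We abbreviate
\[
\Gamma(S)=Z^{1/2}+Z\sqrt{S/P},
\]
and often use that every fixed power of $\log P$ is $O(Z^{1/2})$. The next three lemmas are proved in the appendix. The first collects known constructions.

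\begin{lemma}\label{basic}
Any given function on $[S]$, $S\le P$, is computed at cost $\Gamma(S)$. For fixed $K$ and arguments bounded by $P^K$, each of the following is computed at cost $Z^{1/2}$:
\begin{enumerate}
\item the integer formed by a prescribed block of binary digits of a nonnegative integer;
\item $\dist(t,\bZ)$, and a function that equals the integer nearest to $t$ if $\dist(t,\bZ)\le1/4$;
\item the product of two numbers, up to an error $P^{-K}$.
\end{enumerate}
\end{lemma}

The second lemma describes how the network reads its memory. It evaluates inner products with nearly orthogonal vectors, which may be longer than the number of neurons.

\begin{lemma}\label{read}
Let $B,n$ be powers of two with $S=Bn\le P$, and let $1\le\nu\lesssim\log P$ be an integer. There are vectors $\phi_w\in\{\pm1\}^n$, $w\in[2^\nu]$, with $\phi_0=(1,\dots,1)$ and
\[
|\langle\phi_w,\phi_{w'}\rangle|\le8\nu^{3/2}n^{1/2}\qquad(w\ne w'),
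\]
for which the following holds. Given a bounded set of memories $y=(y_b)_{b\in[B]}$, $y_b\in\bR^n$, there is a network with memory $y$ and cost $\nu\Gamma(S)$ that computes $(b,w)\mapsto\langle\phi_w,y_b\rangle$ for all $y$ in this set. The cost does not depend on the set.
\end{lemma}

With $n=1$, this stores any $x\in U_\infty^N$, for a power of two $N\le P$, exactly and linearly at cost $\Gamma(N)$.

The third lemma provides hash functions that form an expander. Their domain is too large for a table, so we compose small random tables, one digit at a time. A related recursion is used in \cite{CPT}.

\begin{lemma}\label{hash}
Fix an integer $c\ge1$ and let $A=2^{16c+1}$. Let $m,\ell\ge1$ be integers and $B=Am$. There are $R\lesssim\ell^c$ maps $h_t:[B]\times[2^{c\ell}]\to[B]$, $t\in[R]$, each bijective in its first variable, such that
\[
\frac1R\sum_t|h_t(I)|\ge\frac34|I|\qquad\text{for all sets $I$ with }|I|\le m.
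\]
If $B2^\ell\le P$, each $h_t$ is computed at cost $\Gamma(B2^\ell)$.
\end{lemma}

\subsection{Representation of vectors under averaging}

In this subsection $\kappa\ge1$ and $\epsilon>0$ are fixed, and $N$ is a power of two with $P\le N\le P^\kappa$.

\begin{theorem}\label{vec}
Let $1\le q<p\le\infty$. There are a network with memory, of cost $Z\log_2^{-2}(2N/P)$, and a map $x\mapsto y(x)$ on $U_q^N$ with the following property. For every convex combination $\bar x=\sum\alpha_jx^j$ of points of $U^N_q$, the network with memory $\sum\alpha_jy(x^j)$ computes a function $v$ on $[N]$ with
\[
\|v-\bar x\|_p\lesssim(N/P)^\epsilon\Delta,\qquad
\Delta:=\begin{cases}P^{-\beta},&\beta<1/2,\\ P^{-1/2}(\log P)^C,&\beta\ge1/2.\end{cases}
\]
If $q=1$, the map $y$ is linear.
\end{theorem}

For $q=1$ and $p=2$, compressed sensing gives this error with decoders that are exact on vectors with about $P/\log(2N/P)$ nonzero entries. The following observation shows why we cannot use them: exact recovery is limited by the number of neurons.

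\begin{proposition}
Consider networks of width $W$ and depth $L$ with scalar input and $D<N$ parameters. Let $\vartheta:\bR^N\to\bR^D$ be affine, and suppose that $g_{\vartheta(x)}(i)=x_i$ for all $i\in[N]$ and all $x\in U_1^N$ with at most $k$ nonzero entries. Then $k\le WL+1$.
\end{proposition}

\begin{proof}
Choose $h$ and $i$ with $\vartheta(h)=\vartheta(0)$ and $h_i=1$. Run $g_{\vartheta(0)}$ on the input $i$, and let $a_l$ be the vector that enters the affine map $A_l$. Require that, for each $l$, the maps $A_l$ belonging to $\vartheta(x)$ and $\vartheta(0)$ agree at $a_l$. These are $WL+1$ homogeneous linear equations in $x$, and by induction on $l$ they imply $g_{\vartheta(x)}(i)=g_{\vartheta(0)}(i)=0$. Together with $x_i=1$ they form a system solved by $h$. This system has a solution with at most $WL+2$ nonzero entries. After rescaling, that solution is not recovered.
\end{proof}

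Fix an integer $c\ge2$ with $1/c<\epsilon$, and put $H=(N/P)^{1/c}$ and $a=6c+10$. We call a matrix $\Phi$ with $N$ columns \emph{readable at cost $T$} if, for every bounded set of vectors $y$, a network with memory $y$ and cost $T$ computes $i\mapsto(\Phi^\top y)_i$.

We first estimate all but $m$ coordinates of a vector in $U_1^N$. We combine hashing and majority voting \cite{CCF}, expanders \cite{BGIKS}, and point queries by incoherent vectors \cite{NNW}. Expanders and incoherent blocks at several scales were used in \cite{GLR} to construct almost Euclidean subspaces of $\ell^1$.

\begin{lemma}\label{one}
Let $m\le P$ be a power of two and let $\log_2(2N/m)\le\lambda\lesssim\log P$. There are a matrix $\Phi$, readable at cost $Z\lambda^{-4}$, and a network with memory, of the same cost, with the following property. For every $x\in U_1^N$, the network with memory $\Phi x$ computes a function $z$ such that
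\[
|z(i)-x_i|\le\tau:=C_0H\lambda^a(mP)^{-1/2}
\]
for all $i\in[N]$ outside a set of fewer than $m$ indices. Here $C_0$ depends only on $c$. If $m=P$, then $z=0$.
\end{lemma}

\begin{proof}
Let $B=Am$, $\ell=\lceil c^{-1}\log_2(2N/m)\rceil$ and $\nu=c\ell\lesssim\lambda$. Then $2^\ell\le4(N/m)^{1/c}$ and $B2^\nu\ge N$. Let $S$ be the largest number of the form $2^j$, $j\in\bZ$, with $S\le P\lambda^{-a}$.

Suppose first that $B2^\ell>S$, as is the case for $m=P$. Then $(P/m)^{1/2}\le(P/m)^{1-1/c}\le8AH\lambda^a$, so $1/m\le\tau$ if $C_0\ge8A$. Fewer than $m$ entries of $x$ exceed $1/m$ in absolute value, and we take $\Phi=0$ and $z=0$. From now on let $B2^\ell\le S$.

\textbf{Step 1: the sketch.} Take $\phi_w$ from Lemma \ref{read} with $n=S/B$, and $h_t$ from Lemma \ref{hash}. Identify $i\in[N]$ with the pair $(b(i),w(i))\in[B]\times[2^\nu]$ given by $i=b(i)+Bw(i)$. Define $y=\Phi x$ and the estimates $z_t$ by
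\[
y_{t,b}=\sum_{i:\,h_t(i)=b}x_i\phi_{w(i)}\in\bR^n,\qquad z_t(i)=\frac1n\langle\phi_{w(i)},y_{t,h_t(i)}\rangle .
\]
Note that $|z_t(i)|\le1$. By Lemmas \ref{basic}--\ref{hash}, each $z_t$ is computed at cost $\nu\Gamma(S)$. For arbitrary $y$ we have $(\Phi^\top y)_i=\sum_t\langle\phi_{w(i)},y_{t,h_t(i)}\rangle$, so $\Phi$ is readable at cost $R\nu\Gamma(S)$.

\textbf{Step 2: most estimates are accurate.} Call $b$ \emph{heavy} for $t$ if $\sum_{h_t(i)=b}|x_i|>4/m$. Each $t$ has fewer than $m/4$ heavy values. Let $I$ be the set of those $i$ for which $h_t(i)$ is heavy for at least half of all $t$. If $I$ had a subset $I'$ of size $m$, the average of $|h_t(I')|$ would be less than $m/4+m/2$, contrary to Lemma \ref{hash}. Hence $|I|<m$.

Distinct indices with the same value of $h_t$ have distinct $w$, because $h_t$ is bijective in its first variable. So if $h_t(i)$ is not heavy, then
\[
|z_t(i)-x_i|\le8\nu^{3/2}n^{-1/2}\cdot\frac4m=32\nu^{3/2}A^{1/2}(mS)^{-1/2}\le\tau':=\tau/5,
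\]
provided that $C_0$ is large. For $i\notin I$ this holds for more than half of all $t$, which we call \emph{good}.

\textbf{Step 3: voting.} Let $\chi:\bR\to[0,1]$ be the trapezoid that equals $1$ on $[-2\tau',2\tau']$ and vanishes outside $(-3\tau',3\tau')$. Omitting the argument $i$, put
\[
\zeta_t=\sigma\Big(\sum_{t'}\chi(z_t-z_{t'})-\lfloor R/2\rfloor\Big),\qquad
\alpha_t=\min\Big\{1,\sum_{t'\le t}\zeta_{t'}\Big\}-\min\Big\{1,\sum_{t'<t}\zeta_{t'}\Big\}.
\]
Let $i\notin I$. Every good $t$ has $\zeta_t\ge1$, so the $\alpha_t$ are nonnegative and sum to one. If $\alpha_t>0$, then $\zeta_t>0$, so more than half of the $z_{t'}$ lie within $3\tau'$ of $z_t$. One of these $t'$ is good, and thus $|z_t-x_i|\le4\tau'$.

Let $z$ be $\sum_t\alpha_tz_t$, with each product computed up to an error $\tau'/R$ by Lemma \ref{basic}. Then $|z(i)-x_i|\le\tau$ for $i\notin I$. The formula for $z$ has bounded nesting depth and contains $O(R^3)$ copies of the networks $z_t$. Its cost is
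\[
R^3\nu\Gamma(S)\lesssim\lambda^{3c+1}\big(Z^{1/2}+Z\lambda^{-3c-5}\big)\lesssim Z\lambda^{-4}.\qedhere
\]
\end{proof}

As $m$ grows, these estimates become more accurate and fail more often. We combine them by truncating successive corrections, in the spirit of Lepski's method \cite{Lep}.

\begin{proposition}\label{all}
Let $\log_2(2N/P)\le\lambda\le\log_2(2N)$. There are a matrix $\Phi$, readable at cost $Z\lambda^{-3}$, and a network with memory, of the same cost, with the following property. For every $x\in U_1^N$, the network with memory $\Phi x$ computes a function $v$ such that the $m$-th largest of the numbers $|v(i)-x_i|$ is at most
\[
\eta_m:=CH\lambda^a\cdot\begin{cases}(mP)^{-1/2}\log_2^a(2P/m),&m\le P,\\ 1/m,&m>P.\end{cases}
\]
\end{proposition}

\begin{proof}
Let $P=2^J$. For $0\le j\le J$, apply Lemma \ref{one} with $m=2^j$ and with $\lambda+J-j$ in place of $\lambda$. This gives $\Phi_j$, $z^j$, $\tau_j$ and exceptional sets $I_j$ with $|I_j|<2^j$. Note that $\tau_{j+1}\le\tau_j/\sqrt2$. Stack the $\Phi_j$ to form $\Phi$, and put
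\[
v=z^0+\sum_{j=1}^J\cT_{2\tau_{j-1}}(z^j-z^{j-1}).
\]
Both costs are bounded by $\sum_jZ(\lambda+J-j)^{-4}\lesssim Z\lambda^{-3}$.

The set $I_0\cup\dots\cup I_j$ has at most $2^{j+1}-2$ elements. Outside it, the first $j$ truncations are inactive, and so
\[
|v(i)-x_i|\le\tau_j+2\sum_{l\ge j}\tau_l\le8\tau_j.
\]
For $m\le P$, take the largest $j$ with $2^{j+1}\le m+1$. Then the $m$-th largest error is at most $8\tau_j$, and $2^j>m/4$, which gives the claim. For $P<m\le4P$ the claim follows by monotonicity. Finally, $v(i)=z^J(i)=0$ for all but $2P$ indices. So for $m>4P$ the $m$-th largest error is at most $1/(m-2P)\le2/m$.
\end{proof}

For $q>1$ and $p\ge2$ we use each matrix $\Phi$ twice: once for measuring, and once, by duality, for approximating from the range of $\Phi^\top$.

\begin{proof}[Proof of Theorem \ref{vec}]
Removing at least the $P$ largest entries of $x\in U_q^N$ leaves entries of size at most $P^{-1/q}$, hence a vector of $\ell^p$ norm at most $P^{-\beta}$. This bound is preserved by averaging.

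\textbf{Case 1:} $q=1$ or $p<2$. Let $x'=x$ if $q=1$, and otherwise let $x'$ retain the $P$ largest entries of $x$. Then $P^{1/q-1}x'\in U_1^N$. Apply Proposition \ref{all} with $\lambda=\log_2(2N/P)$, store $y(x)=P^{1/q-1}\Phi x'$, and multiply the output by $P^{1-1/q}$. Since $\Phi$ is linear and $U_1^N$ is convex, the error after averaging is at most $P^{-\beta}+P^{1-1/q}\|\eta\|_p$.

If $1<p<2$, then $\beta<1/2$ and $\|\eta\|_p\lesssim H\lambda^aP^{1/p-1}$. If $p\ge2$, then $q=1$, $\beta\ge1/2$ and $\|\eta\|_p\lesssim H\lambda^aP^{-1/2}(\log P)^{a+1}$. Since $H\lambda^a\lesssim(N/P)^\epsilon$, the claim follows.

\textbf{Case 2:} $q>1$ and $p\ge2$. For $k=1,2,4,\dots,P$, let $V_k$ be the set of vectors in $U_\infty^N$ with at most $k$ nonzero entries. Order the entries of $x$ by decreasing absolute value and group those of ranks $k,\dots,2k-1$. This gives
\begin{equation}\label{pieces}
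x=\sum_kk^{-1/q}x^{(k)}+x'',\qquad x^{(k)}\in V_k,\quad\|x''\|_p\le P^{-\beta}.
\end{equation}
We encode each $V_k$ separately. Apply Proposition \ref{all} with $\lambda=\log_2(2N/k)$, and put
\[
\tau=\sum_{m\le k}\eta_m\lesssim H\lambda^{2a}\sqrt{k/P}.
\]

If $h\in U_1^N$ and $\Phi h=0$, the network of Proposition \ref{all} returns the same $v$ for $h$ and $-h$. Since $2h=(h-v)-(-h-v)$, any $k$ of the numbers $|h_i|$ sum to at most $\tau$. By the duality of $\ell^1$ and $\ell^\infty$, every $u\in V_k$ therefore satisfies
\[
\min_y\|u-\Phi^\top y\|_\infty=\max\{\langle u,h\rangle:h\in U_1^N,\ \Phi h=0\}\le\tau.
\]
Choose a minimizer $y^*(u)$ orthogonal to $\ker\Phi^\top$. These minimizers form a bounded set. We store $u$ as the pair $(\Phi u/k,\,y^*(u))$.

Let $\bar u$ be a convex combination of elements of $V_k$. Then $\bar u/k\in U_1^N$, and the averaged memory is $(\Phi\bar u/k,\bar y)$ with $\|\bar u-\Phi^\top\bar y\|_\infty\le\tau$. From it we compute the output $v$ of Proposition \ref{all}, the function $z=\Phi^\top\bar y$, and
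\[
\widehat u=z+\cT_\tau(kv-z).
\]
The cost is $Z\lambda^{-3}$. The number $\widehat u(i)$ is the point nearest to $kv(i)$ in an interval of length $2\tau$ that contains $\bar u_i$. Hence $|\widehat u(i)-\bar u_i|\le\min\{2\tau,|kv(i)-\bar u_i|\}$. Use the first bound at the $k$ indices where the second is largest, and the second bound elsewhere. Since $p\ge2$,
\[
\|\widehat u-\bar u\|_p\le2\tau k^{1/p}+k\|(\eta_m)_{m>k}\|_p\lesssim H\lambda^{2a+1}k^{1/p+1/2}P^{-1/2}.
\]

Now let $y(x)$ consist of the memories of all $x^{(k)}$ in (\ref{pieces}), and add the outputs with factors $k^{-1/q}$. The cost is $\sum_kZ\log_2^{-3}(2N/k)\lesssim Z\log_2^{-2}(2N/P)$. The error after averaging is at most
\[
P^{-\beta}+CHP^{-1/2}\sum_{k=1,2,4,\dots,P}k^{1/2-\beta}\log_2^{2a+1}(2N/k).
\]
If $\beta<1/2$, the sum is at most $CP^{1/2-\beta}\log_2^{2a+1}(2N/P)$. If $\beta\ge1/2$, it is at most $C(\log P)^{2a+2}$. In both cases the claim follows from $1/c<\epsilon$.
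\end{proof}

\subsection{Approximation of splines}

Fix a power of two $\rho>s+1$. Let $M$ be the centered cardinal B-spline of order $\rho$, which is even and vanishes outside $(-\rho/2,\rho/2)$. For $j\ge0$ and $k\in\bZ^d$ with $-\rho/2<k_l<2^j+\rho/2$, put
\[
M_{j,k}(\xi)=\prod_{l=1}^dM(2^j\xi_l-k_l),\qquad i(k)=\sum_{l=1}^d(k_l+\rho/2)(2^{j+1}\rho)^{l-1}.
\]
The affine map $i$ sends these $k$ injectively into $[N_j]$, where $N_j=(2^{j+1}\rho)^d$. For $x\in\bR^{N_j}$ let $\Psi_jx=\sum_kx_{i(k)}M_{j,k}$. Since the supports have bounded overlap,
\begin{equation}\label{stab}
\|\Psi_jx\|_{L^p(\Omega)}\lesssim N_j^{-1/p}\|x\|_p .
\end{equation}

\begin{lemma}\label{spline}
Let $N_j\le P^\kappa$, and suppose that a network with memory, of cost $T$, computes $v$ on $[N_j]$. Then a network with the same memory and cost $T+Z^{1/2}$ computes $\Psi_j(\cT_1v)$ on $\Omega$ up to a uniform error $P^{-s/d-1}$.
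\end{lemma}

\begin{proof}
It suffices to treat the sum over one residue class $k\equiv e\pmod{2\rho}$. Let $t_l=(2^j\xi_l-e_l)/(2\rho)$ and $F(\xi)=\prod_lM(2\rho\dist(t_l,\bZ))$. Let $k(\xi)=e+2\rho\,\tilde t$, where $\tilde t_l$ is the output of the rounding network of Lemma \ref{basic} at $t_l$.

If $F(\xi)\ne0$, then $\dist(t_l,\bZ)<1/4$ for all $l$. In that case $k(\xi)$ is the only index in the class whose B-spline is nonzero at $\xi$, and this B-spline equals $F(\xi)$. If $F(\xi)=0$, all B-splines of the class vanish at $\xi$. So the sum equals $F(\xi)\,\cT_1v(i(k(\xi)))$ on all of $\Omega$, whatever the network for $v$ returns at invalid indices.

Finally, $M$ is a linear combination of truncated powers. The expression is therefore a fixed formula in bounded quantities with a bounded number of products, and Lemma \ref{basic} applies.
\end{proof}

\subsection{Approximation of Sobolev and Besov functions}

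\begin{proof}[Proof of the upper bounds in Theorems \ref{av} and \ref{aff}]
The case $p<q$ follows from the case $p=q$, so let $p\ge q$. Put $\delta=s/d-\beta>0$, $\kappa=s/(d\delta)$ and $\epsilon=\delta/2$.

We use the quasi-interpolants of DeVore and Popov \cite[Section 4]{DP}. They map $L^q(\Omega)$ into the span of the $M_{j,k}$ and satisfy $\|f-Q_jf\|_{L^q}\lesssim\omega_\rho(f,2^{-j})_q$. Since $q\ge1$, the local polynomial approximants in their definition can be taken to be $L^2$ projections, and then $Q_j$ is linear. The spline spaces are nested, and $\|\sum_kc_kM_{j,k}\|_{L^q}\asymp N_j^{-1/q}\|c\|_q$. With $Q_{-1}=0$ and (\ref{emb}), we obtain linear maps $x^j:\cF\to U_q^{N_j}$ such that
\[
Q_jf-Q_{j-1}f=C_1N_j^{1/q-s/d}\,\Psi_jx^j(f).
\]
By (\ref{stab}), this term has $L^p$ norm $O(N_j^{-\delta})$, and the terms sum to $f$. An $\ell^p$ error in $x^j(f)$ contributes $O(N_j^{-\delta})$ times that error in $L^p$, and the truncation $\cT_1$ does not increase it.

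\textbf{Coarse levels.} For $N_j<P$, store $x^j(f)$ exactly by Lemma \ref{read} and apply Lemma \ref{spline}. The total cost is $\sum_{N_j<P}\Gamma(N_j)\lesssim Z$, and the memory is linear in $f$. Omitting all other levels gives
\begin{equation}\label{coarse}
E^{\rm av}\le E^{\rm aff}\lesssim P^{-\delta}.
\end{equation}
This proves both upper bounds if $p=q$.

\textbf{Fine levels.} Let $p>q$. For $P\le N_j\le P^\kappa$, store $x^j(f)$ by Theorem \ref{vec} and apply Lemma \ref{spline}. Since $N_j$ grows geometrically, the cost is
\[
\sum_{P\le N_j\le P^\kappa}\big(Z\log_2^{-2}(2N_j/P)+Z^{1/2}\big)\lesssim Z.
\]
Let $\vartheta(f)$ be the parameters of the network that sums the coarse and fine levels. If $\bar f=\sum_l\alpha_lf_l$ is a convex combination in $\cF$, then $x^j(\bar f)=\sum_l\alpha_lx^j(f_l)$, and $\sum_l\alpha_l\vartheta(f_l)$ is the parameter vector belonging to the averaged memory. Hence
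\begin{align*}
\|\bar f-g_{\sum\alpha_l\vartheta(f_l)}\|_{L^p}
&\lesssim P^{-s/d-1}\log P+\sum_{N_j\ge P}N_j^{-\delta}(N_j/P)^{\delta/2}\Delta+\sum_{N_j>P^\kappa}N_j^{-\delta}\\
&\lesssim P^{-s/d}+P^{-\delta}\Delta .
\end{align*}
This is the upper bound in Theorem \ref{av}.

For Theorem \ref{aff}, the case $q\ge2$ is (\ref{coarse}). If $q<2$ and $q<p$, we use that $\cF$ is bounded in $\cB^s_{1,\infty}(\Omega)$. Since $s/d>1-1/p$, the construction above applies with $q=1$, and then $\vartheta$ is affine. Its error is $O(P^{-s/d})$ for $p<2$ and $O(P^{-s/d+1/2-1/p}(\log P)^C)$ for $p\ge2$.
\end{proof}

\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{basic}}

On a bounded interval, a continuous piecewise linear function with at most $6W_1^2L_1$ breakpoints is computed with width $6W_1+2$ and depth $2L_1$; see \cite[Lemma 4.2]{Yang}, which is based on \cite{DDFHP}. For the first claim, take $(W_1,L_1)=(\lceil\sqrt{S/L}\rceil,L)$ in the wide case and $(W,\lceil S/W^2\rceil)$ in the deep case.

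For every integer $u\ge4$, each map in (1)--(3) is computed with width $Cu2^u$ and depth $C\lceil(\log P)/u\rceil$. For digits, rounding and products this follows by rescaling from \cite[Lemmas 4.3, 4.4 and 4.11]{Yang}. For $\dist(t,\bZ)$, compose sawtooth functions with $2^u$ pieces. In the wide case take $u=4+\lfloor\frac14\log_2W\rfloor$, which gives bounded depth because $P\le W^3$. In the deep case take $u=4$. \qed

\subsection{Proof of Lemma \ref{read}}

Let $S_3=\min\{L,S\}$ in the wide case and $S_3=\max\{1,S/W^2\}$ in the deep case. Choose powers of two $S_1\le S_2\le2S_1$ with $S_1S_2S_3=S$. Then
\begin{equation}\label{sizes}
S_2\lesssim\Gamma(S),\ \ S_3\le L\quad\text{(wide case)},\qquad S_2\lesssim W,\ \ S_3\le\Gamma(S)\quad\text{(deep case)}.
\end{equation}
Factor $S_j=B_jn_j$ into powers of two with $B_1B_2B_3=B$ and $n_1n_2n_3=n$. Split the binary digits of $b$ into blocks $b_j\in[B_j]$, and view $w$ as a vector in $\{0,1\}^\nu$.

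We use a tensor product of three small-bias sets \cite{NN}. For each $j$, choose $e_1,\dots,e_{n_j}\in\{0,1\}^\nu$ independently and uniformly, and put $\phi^j_w=((-1)^{w\cdot e_l})_{l\le n_j}$. For $w\ne w'$, the product $\langle\phi^j_w,\phi^j_{w'}\rangle$ is a sum of $n_j$ independent signs and depends only on $w+w'$ modulo $2$. By Hoeffding's inequality, one of these products exceeds $2\sqrt{\nu n_j}$ in absolute value with probability at most $2^{\nu+1}\exp(-2\nu)<1$. Fix choices for which none does. Then $\phi_w=\phi^1_w\otimes\phi^2_w\otimes\phi^3_w$ satisfies the stated bound.

Let $v^j\in\{0,\pm1\}^{S_j}$ consist of $B_j$ blocks, with $\phi_w^j$ in block $b_j$ and zeros elsewhere. Arranging the entries of $y$ into $S_1\times S_2$ matrices $Y_l$, we have
\[
\langle\phi_w,y_b\rangle=\sum_{l\in[S_3]}v^3_l\,(v^1)^\top Y_lv^2 .
\]
The network computes $b_1,b_2,b_3$ and then runs $S_3$ stages, carrying these numbers, $w$ and a partial sum. Stage $l$ generates $v^1,v^2$ and $v^3_l$. It obtains $Y_lv^2$ by using $\pm Y_l$ as weights between two hidden layers, multiplies by the entries of $v^1$ and by $v_l^3$, and updates the sum. These products are exact, since for $\varsigma\in\{0,\pm1\}$ and $|u|\le G$,
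\[
\varsigma u=\sigma(u+G\varsigma)-\sigma(u-G\varsigma)-G\varsigma .
\]
Only $G$ depends on the bounded set of memories.

It remains to generate the entries. Each is the product of a test $\sigma(1-|b_j-b'|)$, for a fixed $b'$, and a sign given by the parity of a fixed set of digits of $w$.

In the wide case, extract all $\nu$ digits in parallel at the start and carry them along. A parity is a piecewise linear function, with at most $\nu$ pieces, of a sum of digits. So a stage has width $O(\nu S_2)$ and bounded depth.

In the deep case, each stage extracts the digits one at a time and updates the relevant parities in parallel by $u\mapsto|u-\text{digit}|$. So a stage has width $O(S_2)$ and depth $O(\nu)$. By (\ref{sizes}), the cost is $\nu\Gamma(S)$ in both cases. \qed

\subsection{Proof of Lemma \ref{hash}}

Let $\gamma_0=1/(4c)$ and $J=\ell+8c$. Choose maps $\pi_u:[B]\times[2^\ell]\to[B]$, $u\in[J]$, such that all the $\pi_u(\cdot,w)$ are independent uniform permutations. We claim that, with positive probability,
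\begin{equation}\label{exp}
\frac1J\sum_u|\pi_u(I)|\ge(1-\gamma_0)|I|\qquad\text{whenever }|I|\le m.
\end{equation}
Fix $I$ of size $k\ge1$ and reveal the $Jk$ values one at a time. Given the past, a value repeats an earlier value of the same $\pi_u$ with probability at most $k/(B-k)\le1/v$, where $v=B/(2k)\ge4^{2/\gamma_0}$. So (\ref{exp}) fails for $I$ with probability at most $(2^Jv^{-\gamma_0J})^k$. Since $v^{-\gamma_0J/2}\le\min\{4^{-J},1/v\}$, this is at most $(2^{-J}/v)^k$. There are at most $(6v2^\ell)^k$ sets of size $k$, and $\sum_{k\ge1}(6\cdot2^{-8c})^k<1$. This proves the claim.

Write $w=(w_1,\dots,w_c)$ with digits in $[2^\ell]$. For $t\in[J]^c$ define $h_t(b,w)=b_c$, where $b_0=b$ and $b_j=\pi_{t_j}(b_{j-1},w_j)$. This is a bijection in $b$, and there are $R=J^c\lesssim\ell^c$ such maps. The $j$-th step is the map
\[
(b_{j-1},w_j,\dots,w_c)\mapsto(b_j,w_{j+1},\dots,w_c).
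\]
Apply (\ref{exp}) separately for each value of $(w_{j+1},\dots,w_c)$. On average over $t_j$, the image of any set of size at most $m$ then has at least $1-\gamma_0$ times its size. The expansion property follows from $(1-\gamma_0)^c\ge3/4$. Finally, $h_t$ consists of $c$ digit extractions and $c$ tables of size $B2^\ell$, so Lemma \ref{basic} gives the cost. \qed

\subsection{Proof of the lower bounds in Theorems \ref{av} and \ref{aff}}

Let $N=n^d$ with $17D\le N\lesssim D$. Take a nonzero smooth function $\psi$ supported in $(0,1)^d$, and put $\Psi x=\sum_{i\in[n]^d}x_i\psi(n\,\cdot-i)$. Then
\[
\|\Psi x\|_{L^p}\asymp N^{-1/p}\|x\|_p,\qquad\omega_k(\Psi x,t)_q\lesssim\min\{1,nt\}^kN^{-1/q}\|x\|_q .
\]
By (\ref{emb}), $x\mapsto c_0N^{1/q-s/d}\Psi x$ maps $U_q^N$ into $\cF$ for some constant $c_0>0$. In this way any selection map on $\cF$, with error $E$ in the sense of (\ref{def}), induces a map $\vartheta$ on $U_q^N$. Let $\cK=\conv\{(x,\vartheta(x)):x\in U_q^N\}$. Two averages with the same parameters are approximated by the same function, so
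\begin{equation}\label{collide}
(h,0)\in\cK-\cK\quad\Longrightarrow\quad E\gtrsim N^{\beta-s/d}\|h\|_p .
\end{equation}

By the Gilbert--Varshamov bound, there is a set $G\subset\{\pm N^{-1/q}\}^N$ of at least $\exp(N/8)>8^D$ points, any two of which differ in at least $N/4$ coordinates. Let $Q=\conv\vartheta(G)$. The sets $\frac78\vartheta(x)+\frac18Q$, $x\in G$, lie in $Q$. Each has at least $8^{-D}$ times the volume of $Q$ in its affine hull, so two of them intersect. Thus (\ref{collide}) applies to
\[
h=\tfrac78(x-x')+\tfrac18(u-u')
\]
for some distinct $x,x'\in G$ and some $u,u'\in\conv G$. Wherever $x_i\ne x_i'$ we have $|h_i|\ge N^{-1/q}$. Hence $\|h\|_p\gtrsim N^{-\beta}$ and $E\gtrsim N^{-s/d}$.

Next let $e_i$ be the unit vectors and $V=\{h:\sum_ih_i=0,\ \sum_ih_i\vartheta(e_i)=0\}$. The orthogonal projection onto $V$ has trace at least $N-D-1\ge N/2$. So one of its columns $h$ satisfies $\|h\|_\infty\ge1/2$ and $\|h\|_2\le1$. The positive and negative parts of $2h/\|h\|_1$ are convex combinations of unit vectors with the same averaged parameters. Since $\|h\|_1\le\sqrt N$, (\ref{collide}) gives $E\gtrsim N^{\beta-s/d-1/2}$. As $N\lesssim P$, this completes the proof of Theorem \ref{av}.

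If $\vartheta$ is affine, the points $\pm h/\|h\|_q$ have the same parameters, and $\|h\|_q\le N^{(1/q-1/2)_+}$. Hence $E\gtrsim N^{-s/d+\min\{1/q,1/2\}-1/p}$. Together with $E\gtrsim N^{-s/d}$, this completes the proof of Theorem \ref{aff}. \qed

\end{document}
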